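# Alternating Least Squares in Time Polylogarithmic in the Tensor Dimensions via Implicit Factor Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling makes alternating least squares (ALS) for the CP decomposition sublinear in the size of the tensor. However, a step of the known sampled methods still takes time at least linear in the mode length $n$. We remove this dependence. After preprocessing an order-$N$ tensor in nearly linear time, our algorithm performs each rank-$R$ ALS step to relative error $1+\epsilon$ in time $\tilde O(N^2R^3/\epsilon^2)$, which is polylogarithmic in $n$. For $N=3$, the SPALS algorithm of Cheng, Peng, Perros and Liu takes $\tilde O(nR^3/\epsilon^2)$ time for additive error, and the best published bound is $\tilde O((nR^2+R^3)/\epsilon)$. We keep each factor matrix as an unevaluated linear combination of tensor fibers, and sample the Khatri-Rao product by leverage scores directly from this representation. The guarantee needs no assumption on rank, conditioning or coherence. It holds for all steps of a run simultaneously, even if entries of the tensor are changed adaptively between steps.

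## 1 Introduction

The CP decomposition approximates a tensor by a sum of $R$ rank-one tensors. It is usually computed by ALS, which repeatedly fixes all factor matrices but one and solves a least squares problem for the remaining one. The design matrix of this problem is the Khatri-Rao product (KRP) of the fixed factors.

Cheng, Peng, Perros and Liu [5] showed that this problem can be solved approximately from a few fibers of the tensor $\mathcal T$. Their main result (Theorem 4.1 of [5]) concerns third-order tensors. After $O(\mathrm{nnz}(\mathcal T))$ preprocessing, a step of SPALS samples $O(R^2\log n/\epsilon^2)$ fibers and comes within $\epsilon\|\mathcal T\|^2$ of the exact step. Later work obtained relative error [13] and reduced the sample to $\tilde O(R/\epsilon)$ fibers for tensors of any order [3].

The dependence on $n$ has stayed linear throughout. Every step reads whole fibers, writes an $n\times R$ factor, and processes that factor to prepare the next sampling distribution. In [3] this costs $\tilde O(nR^2/\epsilon)$, which can be large compared with a sparse input. The Amazon tensor of [5] has a mode of length $6.6\times10^6$, so at $R=100$ the quantity $nR^2$ is over thirty times its number of nonzeros.

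We show that none of these passes is needed. A sampled step produces a factor $FW$, where the columns of $F$ are fibers and $W$ is small, and we never multiply it out. This raises two difficulties. First, the fibers may cancel almost completely, so their norms say little about the leverage scores of $FW$. Second, the next factor depends on the current samples, so a random summary computed in advance is queried adaptively. Our contributions are as follows.

1. We estimate and sample the leverage scores of a KRP of implicit factors in time polylogarithmic in $n$, with no dependence on condition numbers (Theorems 3.3 and 3.4).

2. We obtain relative-error ALS steps in time $\tilde O(N^2R^3/\epsilon^2)$, with the same preprocessing time as SPALS up to logarithmic factors (Theorem 4.2). Changing a tensor entry costs $\tilde O(N)$.

3. Without any preprocessing, we reduce the leading term from $nR^2/\epsilon$ to $nR/\epsilon$ (Corollary 4.3). We also show that the length-squared preprocessing of SPALS cannot remove the dependence on $n$ (Proposition 4.4).

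| Method | Fibers per step | Time per step | Error |
|---|---|---|---|
| SPALS [5], $N=3$ | $R^2/\epsilon^2$ | $nR^3/\epsilon^2$ | additive |
| CP-ARLS-LEV [13] | $R^{N-1}/\epsilon$ | $(n+R)R^N/\epsilon$ | relative |
| STS-CP [3] | $R/\epsilon$ | $(nR^2+NR^3)/\epsilon$ | relative |
| Corollary 4.3, no preprocessing | $R/\epsilon$ | $nR/\epsilon+N^2R^3/\epsilon^2$ | relative |
| **Theorem 4.2** | $R/\epsilon$ | $N^2R^3/\epsilon^2$ | relative |

The table omits logarithmic factors. Our factors are implicit, as they must be for any running time below $nR$. Their rows can be read at any time, and they need to be written out only once, at the end of the run. Our time bound is the smallest in the table when $n\gg N^2R/\epsilon$.

Section 2 fixes notation. Section 3 develops the sampling tools, and Section 4 gives the algorithm and its analysis. Sections 5 and 6 discuss earlier work and limitations.

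## 2 Notation and Background

The tensor $\mathcal T$ has order $N\ge2$. By padding with zeros, we assume that every mode has length $n=2^D\ge2$. A *mode-$k$ fiber* is the vector obtained by fixing every index except the $k$th. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $*$ for the entrywise product, and $^+$ for the pseudoinverse. For a list $S$ of row indices, $A_S$ is the corresponding submatrix of $A$.

Exact arithmetic operations, square roots, comparisons and biased coin flips have unit cost. The notation $\tilde O$ hides powers of logarithms of $n$, $N$, $R$, $\mathrm{nnz}(\mathcal T)$, the number of operations, and the inverse accuracy and failure parameters. A routine that meets an undefined instruction or exceeds its stated loop bound aborts, and we count this as a failure.

**Spectral Approximation** For positive semidefinite matrices or nonnegative numbers, $P\approx_\eta Q$ means $e^{-\eta}Q\preceq P\preceq e^{\eta}Q$. Such matrices have the same range, and $P^+\approx_\eta Q^+$. If also $P'\approx_{\eta'}Q'$, then
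$$P*P'\approx_{\eta+\eta'}Q*Q'\qquad\text{and}\qquad \operatorname{tr}(PP')\approx_{\eta+\eta'}\operatorname{tr}(QQ').$$
The first relation follows from the Schur product theorem.

**Khatri-Rao Product and Leverage Scores** For $A_1,\dots,A_d\in\mathbb R^{n\times R}$, the product $X=A_1\odot\cdots\odot A_d$ has one row for each tuple $\mathbf i=(i_1,\dots,i_d)$. That row is $x_{\mathbf i}=a_{1,i_1}*\cdots*a_{d,i_d}$, where $a_{k,i}$ is row $i$ of $A_k$ written as a column vector. We have $X^\top X=(A_1^\top A_1)*\cdots*(A_d^\top A_d)$. The *leverage score* of row $\mathbf i$ is $\tau_{\mathbf i}=x_{\mathbf i}^\top(X^\top X)^+x_{\mathbf i}$.

**Alternating Least Squares** The factors $A_1,\dots,A_N$ represent the tensor $[\![A_1,\dots,A_N]\!]$ with entries $\sum_{j=1}^R\prod_k(A_k)_{i_kj}$. In a step on mode $k$, let $X$ be the KRP of the other factors, and let the rows of $Y$ be the corresponding mode-$k$ fibers. Replacing $A_k$ by $C$ gives squared error $\|Y-XC^\top\|^2$. If $C_{\rm opt}$ attains the minimum value $\mathrm{OPT}$, then
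$$\|Y-XC^\top\|^2=\mathrm{OPT}+\|X(C-C_{\rm opt})^\top\|^2.\tag{1}$$

**Concentration Bounds** We use two standard results. In both, $0<\xi\le1$ and $c>0$ is an absolute constant. A *sign matrix* has $\ell$ rows and independent uniform entries $\pm\ell^{-1/2}$.

- **(JL)** [1] For a sign matrix $\Pi$ and a fixed vector $x$, we have $\|\Pi x\|^2\approx_\xi\|x\|^2$ except with probability $2e^{-c\xi^2\ell}$.
- **(MC)** [22] Consider $s$ i.i.d. positive semidefinite $r\times r$ matrices with mean $H\succ0$, each almost surely $\preceq\beta H$. Their average is $\approx_\xi H$ except with probability $2re^{-c\xi^2s/\beta}$.

## 3 Leverage Score Estimation for Implicit Khatri-Rao Products

We first build a primitive that samples rows of a linear combination of stored vectors by squared norm. It is the only routine that looks at the precomputed sketches. We then use it to approximate Gram matrices, and finally to sample the KRP.

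### 3.1 Sampling from Linear Combinations

Fix one sign matrix $\Pi\in\mathbb R^{\ell\times n}$, whose columns are generated when first needed. The dyadic intervals of $[n]$ form a binary tree of depth $D$. For such an interval $u$, a subscript $u$ on a vector or matrix means that the rows outside $u$ are set to zero.

To *store* a vector $f\in\mathbb R^n$, we keep $\Pi f_u$ at each node $u$, and also $f_i$ at leaf $i$. Absent nodes represent zero. Changing one entry affects one root-to-leaf path and takes $\tilde O(\ell)$ time. We copy this path instead of overwriting it [8], so a pointer to an earlier version of $f$ remains valid.

**Definition 3.1** (Implicit Matrix). *An implicit $n\times R$ matrix of width $m\ge R$ is a product $A=FW$, given by pointers to $m$ stored vectors (the columns of $F$) and by $W\in\mathbb R^{m\times R}$. For $Z\in\mathbb R^{R\times q}$ with $q\le R$, the ideal operation $\mathrm{Draw}(A,Z)$ returns $\bot$ if $AZ=0$. Otherwise, using fresh randomness, it returns $i$ with probability $\|(AZ)_{i,:}\|^2/\|AZ\|^2$.*

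A row of an implicit matrix can be evaluated in $\tilde O(mR)$ time. The next lemma shows that Draw costs no more, even under adaptive use.

**Lemma 3.2** (Adaptive Sampling). *Let $0<\rho<1/2$ and $\ell=\lceil C_0D^2\log(n/\rho)\rceil$ for a large constant $C_0$. Draw has an implementation that runs in $\tilde O(mR)$ time and has the following property. Suppose that a client stores, changes and reads vectors and makes at most $Q$ calls to Draw, choosing each action from its own coins and the answers received. Then any event $\mathcal E$ determined by those coins and answers satisfies*
$$\Pr\nolimits_{\rm implemented}[\mathcal E]\ \ge\ (1-Q\rho)\Pr\nolimits_{\rm ideal}[\mathcal E].$$

*Proof.* **Implementation.** Let $y(u)=\|(AZ)_u\|^2$, and let $o$ be the root. Generate a fresh sign matrix $\Gamma\in\mathbb R^{\ell\times q}$ and compute $V=W(Z\Gamma^\top)$. Define
$$\hat y(u)=\|(\Pi F_u)V\|^2=\|\Pi(AZ)_u\Gamma^\top\|^2.$$
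While descending the $m$ trees together, we can evaluate $\hat y(u)$ in $O(m\ell^2)$ time per node.

If $\hat y(o)=0$, return $\bot$. Otherwise run up to $\lceil4\ln(2/\rho)\rceil$ trials. A trial descends from the root, choosing between the two children in proportion to $\hat y$. It reaches a leaf $i$ with probability $\pi_i$, which it knows as the product of the branching probabilities. It then computes $y(i)$ exactly and returns $i$ with probability
$$\frac{y(i)}{3\hat y(o)\pi_i}.\tag{2}$$
If no trial returns, abort. The total time is $\tilde O(mR)$.

**One fixed call.** Put $\theta=1/(4D)$. Say that the call is *good* if $\hat y(u)\approx_\theta y(u)$ at every node. Apply (JL) with $\xi=\theta/2$, first to $\Gamma$ and the $n$ rows of $AZ$, then to $\Pi$ and the $\ell$ columns of each $(AZ)_u\Gamma^\top$. The call is good except with probability $2(n+2n\ell)e^{-c\theta^2\ell/4}\le\rho/2$.

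A good call returns $\bot$ exactly when $AZ=0$. Otherwise, the probability of moving from $u$ to a child $v$ is $\approx_{2\theta}y(v)/y(u)$. Hence $\pi_i\approx_{1/2}y(i)/y(o)$, and (2) is at most $e^{3/4}/3<1$. A trial therefore returns $i$ with probability exactly $y(i)/(3\hat y(o))$. These probabilities are proportional to the ideal ones, and their sum is at least $e^{-1/4}/3>1/4$. So a good call gives each answer with at least $1-\rho/2$ times its ideal probability.

**Adaptive calls.** We may assume $Q\rho<1$. Fix the client's coins and a complete sequence $\sigma$ of answers. Together they determine the arguments of every call, without reference to $\Pi$ or the matrices $\Gamma$. With probability at least $1-Q\rho/2$ over these matrices, all of those calls are good. For each such choice of the matrices, the implementation produces $\sigma$ with probability at least $(1-\rho/2)^Q\Pr_{\rm ideal}[\sigma]$. Thus $\Pr_{\rm implemented}[\sigma]\ge(1-Q\rho)\Pr_{\rm ideal}[\sigma]$. Sum over $\sigma$ and average over the coins. $\square$

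From now on we analyze our routines with the ideal Draw and charge $\tilde O(mR)$ time per call.

### 3.2 Gram Matrix Estimation without Condition Numbers

The number of length-squared samples needed to approximate $A^\top A$ grows with the condition number of $A$. Iterative preconditioning alone would still leave a logarithm of that number. We avoid it by first using $O(R)$ draws to bring the condition number down to a polynomial in $n$, $R$ and $1/\rho$.

**Theorem 3.3** (Gram Estimation). *Let $A$ be any implicit $n\times R$ matrix of width $m$, and let $0<\eta\le1$ and $0<\rho<1/2$. There is a routine $\mathrm{Gram}(A,\eta)$ that makes $\tilde O(R/\eta^2)$ calls to Draw, runs in $\tilde O(mR^2/\eta^2)$ time, and returns $\tilde G\approx_\eta A^\top A$ with probability at least $1-\rho$. It accesses $A$ only through Draw and row evaluations.*

*Proof.* We first assume $A\neq0$ and approximate $A^\top A$ up to an unknown positive scalar. For the analysis, write $A=UK$, where $U$ has $r=\operatorname{rank}A$ orthonormal columns and $K$ has full row rank. Let $u_i^\top$ be row $i$ of $U$, and put $\Lambda=6nR^2/\rho$.

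Stages 1 and 2 draw at most $2R+1$ indices. A draw returns an index of probability less than $R/\Lambda$ with chance at most $nR/\Lambda$. Except with probability $\rho/2$, therefore,
$$\text{every index drawn in Stages 1 and 2 had probability at least }R/\Lambda.\tag{3}$$
We assume (3) below.

**Stage 1: a row basis.** Start with an empty list $S$. While $\ker A_S\ne\{0\}$, let the columns of $Z$ be a basis of this kernel and call $\mathrm{Draw}(A,Z)$. Stop if the answer is $\bot$, and otherwise append the answer to $S$. Each appended row is independent of the earlier ones. At the end $\ker A_S=\ker A$, so $|S|=r$.

At any iteration, let $P$ be the orthogonal projector onto $\ker U_S$. Since $U_SKZ=0$, we have $KZ=PKZ$. The probability of drawing $i$ is therefore
$$\frac{\|u_i^\top PKZ\|^2}{\|KZ\|^2}\le\|Pu_i\|^2.$$
By Gram-Schmidt, the final value of $\det(U_S)^2$ is the product of the quantities $\|Pu_i\|^2$ over the $r$ iterations. By (3), it is at least $\Lambda^{-r}$.

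**Stage 2: polynomial conditioning.** Maintain a right inverse $J$ of $A_S$. Since $U_SKJ=I$, the matrix $B=AJ$ equals $UU_S^{-1}$. Let $i=\mathrm{Draw}(A,J)$, and let $j$ maximize $B_{ij}^2$. If $B_{ij}^2<\Lambda$, stop. Otherwise replace the $j$th element of $S$ by $i$ and repeat.

A replacement multiplies $U_S$ on the left by the matrix $E$ obtained from the identity by putting $B_{i,:}$ in row $j$. The new right inverse is $JE^{-1}$, and $\det(U_S)^2$ grows by the factor $B_{ij}^2\ge\Lambda$. The rows of $U$ have norm at most one, so $\det(U_S)^2\le1$. Hence there are at most $r$ replacements.

At the last draw, (3) gives $R/\Lambda\le r\Lambda/\|B\|^2$, so $\|B\|^2\le\Lambda^2$. Also $B_S=I$. We conclude that
$$A=BA_S\qquad\text{and}\qquad I\preceq B^\top B\preceq\Lambda^2I.$$

**Stage 3: constant conditioning.** Maintain an invertible $Z\in\mathbb R^{r\times r}$, initially $I$. Let
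$$H=\frac{Z^\top B^\top BZ}{\|BZ\|^2},$$
and let $\kappa$ be its condition number. Initially $\kappa\le\Lambda^2$. Since $\operatorname{tr}H=1$, the least eigenvalue $\mu$ of $H$ is at least $1/(r\kappa)$. If $v^\top$ is the row of $BZ$ selected by $\mathrm{Draw}(A,JZ)$, then $vv^\top/\|v\|^2$ has mean $H$ and is $\preceq I$.

In one round, let $\hat H$ be the average of $\tilde O(r)$ such matrices, and put $\lambda=1/(4r)$. Adding $\lambda I$ to each summand and applying (MC) with $\beta=4r+1$ gives $\hat H+\lambda I\approx_{1/3}H+\lambda I$. Find $\Theta$ with $\Theta^\top(\hat H+\lambda I)\Theta=I$, and replace $Z$ by $Z\Theta$.

The new $H$ is proportional to $\Theta^\top H\Theta$. Every eigenvalue of this matrix is a value of the quotient $x^\top Hx/x^\top(\hat H+\lambda I)x$, so it lies between $e^{-1/3}\mu/(\mu+\lambda)$ and $e^{1/3}$. The new condition number is therefore at most
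$$e^{2/3}(1+\lambda r\kappa)\le2+\kappa/2.$$
After $\lceil2\log_2\Lambda\rceil$ rounds we have $\kappa\le5$, and so $H\succeq I/(5r)$.

**Stage 4: the estimate.** Form $\hat H$ once more, from $\tilde O(r/\eta^2)$ draws. By (MC) with $\beta=5r$, we have $\hat H\approx_\eta H$. Thus $\hat G=A_S^\top Z^{-\top}\hat HZ^{-1}A_S$ satisfies $\alpha\hat G\approx_\eta A^\top A$, where $\alpha=\|BZ\|^2$. The logarithmic factors in the sample sizes are chosen so that the uses of (MC) fail with total probability at most $\rho/2$.

To remove $\alpha$ and the assumption $A\ne0$, run the four stages with accuracy $\eta/2$ on $[A,\ e_1]$, where $e_1$ is a stored coordinate vector. Then $\alpha\hat G_{R+1,R+1}\approx_{\eta/2}1$. So the leading $R\times R$ block of $\hat G/\hat G_{R+1,R+1}$ is $\approx_\eta A^\top A$.

There are $\tilde O(R/\eta^2)$ draws, each costing $\tilde O(mR)$ together with its row evaluation and outer product. Each update of the kernel basis or of $J$ costs $O(R^2)$ by column operations. The remaining linear algebra costs $\tilde O(R^3)$. $\square$

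### 3.3 Sampling the Khatri-Rao Product

We draw one index at a time, following the conditional sampling scheme of Malik [17] and Bharadwaj et al. [3], but with estimated Gram matrices. Given $\tilde G_k\approx_\eta A_k^\top A_k$ for $k=1,\dots,d$, define
$$\tilde G=\tilde G_1*\cdots*\tilde G_d,\qquad M_d=\tilde G^+,\qquad M_{k-1}=M_k*\tilde G_k.$$
These matrices are positive semidefinite. Computing them, together with factorizations $M_k=Z_kZ_k^\top$, takes $O(dR^3)$ time.

---

**Algorithm 1** Sample a row of $X=A_1\odot\cdots\odot A_d$.

1. Set $h_0=(1,\dots,1)^\top$.
2. For $k=1,\dots,d$, let $i_k=\mathrm{Draw}(A_k,\operatorname{diag}(h_{k-1})Z_k)$ and $h_k=h_{k-1}*a_{k,i_k}$.
3. Return $\mathbf i$, the row $x_{\mathbf i}=h_d$, and the estimate $\tilde\tau_{\mathbf i}=x_{\mathbf i}^\top\tilde G^+x_{\mathbf i}$.

---

**Theorem 3.4** (Implicit Khatri-Rao Sampling). *Suppose that the factors have width at most $m$ and that $X$ has rank $r\ge1$. Let $\gamma=d\eta$. Algorithm 1 takes $\tilde O(dmR)$ time, and its output probabilities $p_{\mathbf i}$ satisfy, for every $\mathbf i$,*
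$$\tilde\tau_{\mathbf i}\approx_\gamma\tau_{\mathbf i}\qquad\text{and}\qquad p_{\mathbf i}\approx_\gamma\tilde\tau_{\mathbf i}/r.$$

*Proof.* We have $\tilde G\approx_\gamma X^\top X$, which gives the first relation and $\operatorname{rank}\tilde G=r$. Put $\phi_k(h)=h^\top M_kh$. For every $h$,
$$\sum_i\phi_k(h*a_{k,i})=h^\top\big(M_k*(A_k^\top A_k)\big)h\ \approx_\eta\ \phi_{k-1}(h).\tag{4}$$
Also $\phi_0(h_0)=\operatorname{tr}(\tilde G^+\tilde G)=r$ and $\phi_d(h_d)=\tilde\tau_{\mathbf i}$.

The $k$th draw chooses $i$ in proportion to $\phi_k(h_{k-1}*a_{k,i})$. By (4) and induction, it never returns $\bot$, and it always yields $\phi_k(h_k)>0$. Thus $p_{\mathbf i}=0$ whenever $\tilde\tau_{\mathbf i}=0$. If $\tilde\tau_{\mathbf i}>0$, then (4) shows that every $\phi_k(h_k)$ along the path to $\mathbf i$ is positive, and
$$p_{\mathbf i}\approx_{d\eta}\prod_{k=1}^d\frac{\phi_k(h_k)}{\phi_{k-1}(h_{k-1})}=\frac{\tilde\tau_{\mathbf i}}r.$$
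The cost is that of $d$ draws and $d$ row evaluations. $\square$

## 4 Implicit Alternating Least Squares

### 4.1 The Algorithm

The preprocessing stores every nonzero fiber of every mode as in Section 3.1, inserting the entries of $\mathcal T$ one at a time. To locate fibers, we keep one trie of index prefixes and one of index suffixes. A mode-$k$ fiber is named by the pair of trie nodes for $(i_1,\dots,i_{k-1})$ and $(i_{k+1},\dots,i_N)$, and a balanced search tree maps names to stored vectors. One walk through each trie names all $N$ fibers through an entry. So changing an entry or locating a fiber takes $\tilde O(N)$ time.

For a failure parameter $\rho$ and a large constant $C_1$, set
$$\eta=\frac{\sqrt\epsilon}{150N},\qquad m=\big\lceil C_1(R\log(2R)+R/\epsilon)\big\rceil,$$
and let $L$ be the least odd integer above $C_1\log(1/\rho)$. We keep every factor $A_k$ as an implicit matrix of width at most $m$, together with $\tilde G_k=\mathrm{Gram}(A_k,\eta)$. All factors and Gram estimates are initially zero.

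---

**Algorithm 2** One step on mode $k$.

1. Prepare Algorithm 1 for the KRP $X$ of the other $N-1$ factors. If $\tilde G=0$, set $A_k=0$ and $\tilde G_k=0$, and stop.
2. Build $L$ independent candidates $C^{(1)},\dots,C^{(L)}$. For each one, draw a list $S$ of $m$ tuples by Algorithm 1. Let $F$ point to the corresponding mode-$k$ fibers, and let $w$ list the weights $1/\tilde\tau_{\mathbf i}$. The candidate is the implicit matrix $FW$, where
$$W=\operatorname{diag}(w)X_S\big(X_S^\top\operatorname{diag}(w)X_S\big)^+.$$
3. Compute $\tilde K=\mathrm{Gram}([C^{(1)},\dots,C^{(L)}],1/4)$, and denote its $R\times R$ blocks by $\tilde K_{ab}$. Put
$$\Delta_{ab}=\Big(\operatorname{tr}\big[\tilde G(\tilde K_{aa}-\tilde K_{ab}-\tilde K_{ba}+\tilde K_{bb})\big]\Big)^{1/2}.$$
4. Choose $a$ minimizing $\operatorname{median}_b\Delta_{ab}$. Set $A_k=C^{(a)}$ and $\tilde G_k=\mathrm{Gram}(A_k,\eta)$.

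---

### 4.2 Approximation Guarantees

The algorithm does not know the sampling probabilities exactly, so its weights are slightly biased. The next lemma adapts the usual analysis of sampled regression [9] to account for this.

**Lemma 4.1.** *Suppose that $X\ne0$ and that $\tilde G_j\approx_\eta A_j^\top A_j$ for all $j\ne k$. With probability at least $9/10$, a candidate $C$ satisfies*
$$\|X(C-C_{\rm opt})^\top\|^2\le\frac{\epsilon}{25}\,\mathrm{OPT}.$$

*Proof.* Write $X=UK$, where $U$ has $r$ orthonormal columns and $K$ has full row rank. The rows of $U$ satisfy $\|u_{\mathbf i}\|^2=\tau_{\mathbf i}$. Let $E=Y-UU^\top Y$, so that $U^\top E=0$ and $\|E\|^2=\mathrm{OPT}$. Theorem 3.4 applies with $\gamma\le\sqrt\epsilon/150$.

A common rescaling of the weights does not change $C$. Therefore
$$C^\top=(X^\top\Omega X)^+X^\top\Omega Y,\qquad\text{where}\quad\Omega=\frac1m\sum_{\mathbf i\in S}\frac r{\tilde\tau_{\mathbf i}}e_{\mathbf i}e_{\mathbf i}^\top.$$
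Put $b_{\mathbf i}=rp_{\mathbf i}/\tilde\tau_{\mathbf i}$ on the nonzero rows of $X$, and $b_{\mathbf i}=1$ on the others. Then $b_{\mathbf i}\approx_\gamma1$, so $|b_{\mathbf i}-1|\le2\gamma$.

The matrix $P=U^\top\Omega U$ is an average of $m$ i.i.d. matrices. Each is $\preceq re^\gamma I$ and has mean $U^\top\operatorname{diag}(b)U\succeq e^{-\gamma}I$. By (MC) with $\xi=1/2$, we have $P\succeq I/2$ with probability at least $19/20$. On this event, $K(K^\top PK)^+K^\top=P^{-1}$, and so
$$XC^\top=UP^{-1}U^\top\Omega Y=UU^\top Y+UP^{-1}U^\top\Omega E.$$
Since $XC_{\rm opt}^\top=UU^\top Y$, it follows that $\|X(C-C_{\rm opt})^\top\|^2\le4\|U^\top\Omega E\|^2$.

The mean of $U^\top\Omega E$ is $U^\top(\operatorname{diag}(b)-I)E$, whose squared norm is at most $4\gamma^2\,\mathrm{OPT}$. Its expected squared distance from this mean is at most
$$\frac1m\sum_{\mathbf i:\,\tau_{\mathbf i}>0}p_{\mathbf i}\frac{r^2}{\tilde\tau_{\mathbf i}^2}\,\tau_{\mathbf i}\|E_{\mathbf i,:}\|^2\le\frac{e^{2\gamma}r}m\,\mathrm{OPT}\le\frac{2R}m\,\mathrm{OPT}.$$
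By Markov's inequality, with probability at least $19/20$,
$$4\|U^\top\Omega E\|^2\le\Big(320\gamma^2+\frac{160R}m\Big)\mathrm{OPT}.$$
For $C_1\ge8000$, each term in the parentheses is at most $\epsilon/50$. $\square$

**Theorem 4.2** (Main Theorem). *Let $\mathcal T$ be any tensor of order $N$ with mode lengths at most $n$. Let $R,t\ge1$ and $0<\epsilon,\delta<1$. After preprocessing in $\tilde O(N\cdot\mathrm{nnz}(\mathcal T))$ time and space, the following operations are supported.*

- *Step: replace a chosen factor $A_k$ by an implicit matrix $\overline C$ in the span of $O(R\log R+R/\epsilon)$ fibers, in time $\tilde O(N^2R^3/\epsilon^2)$.*
- *Load: replace a factor by any explicit matrix $A$, in time $\tilde O(\mathrm{nnz}(A)+N^2R^3/\epsilon)$.*
- *Read: return a row of a factor, in time $\tilde O(R^2/\epsilon)$.*
- *Change: set an entry of $\mathcal T$, leaving the factors unchanged, in time $\tilde O(N)$.*

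*Consider any sequence of $t$ operations, each of which may depend on all factors produced before it. With probability at least $1-\delta$, no operation aborts and every Step satisfies*
$$\big\|\mathcal T-[\![A_1,\dots,\overline C,\dots,A_N]\!]\big\|^2\le(1+\epsilon)\min_C\big\|\mathcal T-[\![A_1,\dots,C,\dots,A_N]\!]\big\|^2.$$

The minimum is at most $\|\mathcal T\|^2$, so this implies the additive guarantee of [5].

*Proof.* Take $\rho=\delta/(6t)$. Load stores the columns of $A$, sets $W=I$, and calls $\mathrm{Gram}(A,\eta)$. Read is a row evaluation. Change leaves the factors intact because they point to the earlier versions of their fibers.

**Correctness with the ideal Draw.** Condition on the history before a Step, and suppose that all current Gram estimates are accurate. If $\tilde G=0$, then $X=0$ and the zero factor is optimal.

Otherwise, put $\zeta=\sqrt{\epsilon\,\mathrm{OPT}}/5$ and consider the pseudometric $\operatorname{dist}(C,C')=\|X(C-C')^\top\|$. Call a candidate *close* if it is within $\zeta$ of $C_{\rm opt}$. By Lemma 4.1 and Hoeffding's inequality, more than half of the candidates are close, except with probability $\rho$. By Theorem 3.3, $\tilde K$ is accurate except with probability $\rho$. Assume both events. Since
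$$\operatorname{dist}(C,C')^2=\operatorname{tr}\big[X^\top X\,(C-C')^\top(C-C')\big]$$
and $\gamma+1/4\le1/2$, we have $\Delta_{ab}\approx_{1/4}\operatorname{dist}(C^{(a)},C^{(b)})$ for all $a,b$.

A close candidate has median at most $2e^{1/4}\zeta$, and hence so does the chosen one. Thus more than half of the candidates lie within $2e^{1/2}\zeta$ of $\overline C$, and one of these is close. It follows that
$$\operatorname{dist}(\overline C,C_{\rm opt})\le(2e^{1/2}+1)\zeta\le5\zeta.$$
By (1), the error of $\overline C$ is at most $(1+\epsilon)\mathrm{OPT}$.

The new Gram estimate after a Step or a Load is accurate except with probability $\rho$. By induction and a union bound, all $t$ operations succeed with probability at least $1-3t\rho=1-\delta/2$.

**Correctness with the implemented Draw.** The operations make at most $Q=t\cdot\tilde O(N^2R/\epsilon)$ calls. Outside Draw, no decision depends on a sketch. The algorithm and the party choosing the operations therefore form a client in the sense of Lemma 3.2. Apply that lemma with failure parameter $\delta/(2Q)$. The success probability is at least $(1-\delta/2)^2\ge1-\delta$.

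**Running time.** Section 4.1 gives the bounds for preprocessing and Change. Read costs $\tilde O(mR)$, and the bound for Load follows from Theorem 3.3 with width $R$. The four lines of Algorithm 2 cost, in order,
$$O(NR^3),\qquad\tilde O(Nm^2R),\qquad\tilde O(mR^2),\qquad\tilde O(mR^2/\eta^2).$$
Since $m=\tilde O(R/\epsilon)$ and $\eta^{-2}=O(N^2/\epsilon)$, their sum is $\tilde O(N^2R^3/\epsilon^2)$. $\square$

An implicit factor can be written out in $\tilde O(nR^2/\epsilon)$ time. For fixed $N$, a run of $t$ steps with explicit initial and final factors therefore takes time
$$\tilde O\big(\mathrm{nnz}(\mathcal T)+nR^2/\epsilon+tR^3/\epsilon^2\big).$$
The term $nR^2/\epsilon$ is paid once, whereas the bound of [3] pays it $t$ times.

### 4.3 Extensions to Other Access Models

**No Preprocessing** The tensor may be too large to read even once, for instance when it is given by an oracle for its entries. Implicit factors still save a factor of $R$ in the leading term.

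**Corollary 4.3.** *Given only access to the entries of a fixed tensor, the guarantee of Theorem 4.2 holds without preprocessing. Each Step reads $\tilde O(R/\epsilon)$ fibers and takes $\tilde O(nR/\epsilon+N^2R^3/\epsilon^2)$ time.*

*Proof.* Store each of the $Lm$ fibers when Algorithm 2 selects it, at cost $\tilde O(n)$ per fiber. Lemma 3.2 allows vectors to be stored adaptively, so the rest of the proof is unchanged. $\square$

**Length-Squared Access** The preprocessing of SPALS supports sampling entries in proportion to their squares. This access is too weak for Theorem 4.2, even if only one row of the new factor is requested.

**Proposition 4.4.** *Suppose that an algorithm can read entries of $\mathcal T$ and can obtain norms and length-squared index samples of any subtensor. Given factors described as combinations of fibers, it must return a requested row of a relative-error ALS update with probability at least $2/3$. Then it reads $\Omega(n)$ entries in the worst case, even for $N=3$ and $R=2$.*

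*Proof.* Take an $n\times1\times3$ tensor with mode-1 fibers $f_1=\mathbf 1$, $f_2=\mathbf 1-2e_i$ and $f_3\in\{f_1,f_2\}$. Choose $i$ and the option for $f_3$ uniformly and independently. Let $A_1=[f_1,f_2]$ and $A_2=[1\ \ 1]$. The step on mode 3 has $\mathrm{OPT}=0$ and a unique solution, whose third row reveals whether $f_3=f_1$.

All entries are $\pm1$, so norms and index samples carry no information. Fix the randomness, and consider the run in which each of the $q$ entries read equals $1$. With probability at least $1-q/n$, this run never reads an entry with first index $i$. In that case it is the actual run for both choices of $f_3$. The success probability is thus at most $1/2+q/n$, which forces $q\ge n/6$. $\square$

## 5 Related Works

SPALS [5] bounds the leverage scores of a KRP by products of the scores of its factors. Larsen and Kolda [13] derived relative-error guarantees from this bound, and Malik [17] removed the exponential dependence on $N$. Woodruff and Zandieh [24] sample a KRP by ridge leverage scores in time nearly linear in the size of its factors, plus polynomial terms. The sketch-based ALS of [23] also preprocesses the tensor once. All of these methods work with explicit factors.

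The closest result is STS-CP of Bharadwaj et al. [3], which samples exact leverage scores. Its cost per sample is logarithmic in $n$, but after each step it writes the new factor and spends $O(nR^2)$ time rebuilding a tree over it. Algorithm 1 uses the same conditional distributions, with estimates in place of exact Gram matrices. Our trees are attached to the fibers, so a step never rebuilds them.

Another approach compresses the tensor first and runs ALS on a small core [10, 15]. Related reductions underlie the global approximation algorithms of [20]. Iterations on a core are also independent of $n$, but they take place in subspaces fixed in advance for a given tensor and rank. The setup has an $n\cdot\mathrm{poly}(R)$ term, and a dense Tucker core has size exponential in $N$. Theorem 4.2 compares each step with the unrestricted step on the current tensor, and its preprocessing depends on $R$ and $\epsilon$ only logarithmically.

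Representing a solution as a combination of input vectors goes back to Frieze, Kannan and Vempala [11], and is central to quantum-inspired linear algebra [21, 6]. Those algorithms use length-squared access, and they incur additive error or a dependence on singular values. Proposition 4.4 shows why that access does not suffice here.

Several of our tools adapt known ideas. Linear sketches are used in [19, 16] to sample from a product whose right factor is supplied later. Hiding a sketch behind exact computations appears in dynamic data structures for optimization, such as [4]. In Theorem 3.3, Stage 1 is a form of adaptive sampling [7], Stage 2 is a sampled version of the determinant-increasing swaps of [2], and Stage 3 follows the pattern of iterative preconditioning [14, 12]. The median rule in Algorithm 2 is due to Nemirovski and Yudin [18]. To our knowledge, the condition-free estimator of Theorem 3.3 and the resulting ALS bounds are new.

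## 6 Discussion

After nearly linear preprocessing, the mode lengths affect the cost of a relative-error ALS step only through logarithms. As in [5, 3], the guarantee compares each step with the exact step from the same factors. It does not assert convergence to a best rank-$R$ approximation.

The result is theoretical, and we report no experiments. The logarithmic factors are substantial, and in floating point the required precision would depend on how strongly the fibers cancel. For $n$ below roughly $N^2R/\epsilon$, the bound of [3] remains better. It is open whether the factor $N^2/\epsilon^2$ can be reduced to $N/\epsilon$, and whether nonnegative factors, which need not lie in the span of a few fibers, admit comparably fast updates.
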